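\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Sharp Delay Bounds for Quickest Change Detection Against a Covert Adversary with Arbitrary Observation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quickest change detection when an adversary chooses the post-change law as a function of the required average time to false alarm $\gamma$. The behavior of the optimal delay $n(\gamma)$ is known for Brownian motion, and for independent observations whose overshoots vanish. We treat arbitrary L\'evy processes and arbitrary i.i.d.\ sequences, with no condition on overshoots, moments or absolute continuity. If $D$ is the R\'enyi divergence of order $1/2$ per unit time, we prove that
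\[
\frac{\gamma}{(1+\sqrt{\gamma D})^2}\le n(\gamma)\le \frac{\log(1+\gamma D)}{D},
\]
with one added to the upper bound in discrete time. Poisson processes attain both bounds for every $\gamma$ and $D$. It follows that an adversary is covert if and only if $\gamma D$ stays bounded. We also determine $n(\gamma)$ and $\gamma-n(\gamma)$ up to absolute constants in every model, prove limit theorems that contain the Brownian asymptotics as a special case, and find the largest damage that any continuous-time model allows.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In quickest change detection (QCD), an observer follows a random process and must raise an alarm soon after its law has changed \cite{Poor}. Lorden's formulation \cite{Lorden} asks for the smallest worst-case average detection delay (ADD), denoted by $n(\gamma)$, among detectors whose average time to false alarm (AT2FA) is at least $\gamma$. Page's CuSum procedure \cite{Page} solves this problem for i.i.d.\ observations \cite{Moustakides}, for Brownian motion \cite{Beibel,Shiryaev}, and for L\'evy processes \cite{FLO}. The value $n(\gamma)$, however, is rarely explicit, and Lorden's logarithmic approximation concerns laws that stay fixed as $\gamma$ grows.

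An adversary who knows $\gamma$ has no reason to keep the post-change law fixed. Covertness was formulated for tests over a known window in \cite{Bash} and carried over to sequential detectors in \cite{Huang}; a Bayesian formulation, in which the detector is the covert party, is studied in \cite{LoBloch}. Following Ramtin, Nain and Towsley \cite{RNT1}, we call the adversary covert if $n(\gamma)=\Theta(\gamma)$.

The closest works to ours are \cite{RNT1} and its sequel \cite{RNT2}. In \cite{RNT1} a Brownian motion acquires a drift $\mu(\gamma)$, and three regimes for $n(\gamma)$ are derived from the closed-form ADD and AT2FA of CuSum. In \cite{RNT2} analogous formulas are obtained for i.i.d.\ observations, assuming that both Kullback--Leibler divergences are finite and that the mean overshoots of the log-likelihood ratio tend to zero; these assumptions are verified for Gaussian and exponential models. They describe an adversary who alters every observation slightly. An adversary may instead act rarely and conspicuously, for instance by inserting or deleting events in a sparse stream, and then the overshoots do not vanish.

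In this paper, we remove these restrictions. Our main result gives the exact range of $n(\gamma)$ over all L\'evy models with a given R\'enyi divergence of order $1/2$, for every finite $\gamma$. The same bounds hold for i.i.d.\ observations up to one time step. This yields a necessary and sufficient condition for covertness. We then find the order of magnitude of $n(\gamma)$ and of $\gamma-n(\gamma)$ in each model, and identify what replaces the three regimes of \cite{RNT1}. The sharp upper bound comes from an exact formula for the slope of the ADD--AT2FA curve of CuSum, in which the overshoot is retained.

Several ingredients are borrowed. Sampling is the device used for L\'evy processes in \cite{FLO}. The comparison of a lifetime of bounded mean residual life with an exponential one is standard in reliability \cite{BP}, and differentiating a boundary problem in the length of its interval is the method of invariant imbedding \cite{BW}. The limit theorems use Le Cam's comparison of experiments \cite{LCY,Torgersen}, Lai's window argument \cite{Lai}, and the link between renewal functions and Laplace exponents \cite[Ch.~III]{Bertoin}. Among related non-asymptotic results, an information lower bound on the delay under a different false alarm constraint appears in \cite[Prop.~4.7]{Ramdas}, and the sample size of non-sequential tests is characterized up to constants by Hellinger-type divergences in \cite{PJL}.

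Section \ref{sec:review} sets up the model and recalls the Brownian result. Section \ref{sec:covert} states and proves our results and illustrates them numerically. Section \ref{sec:conclusion} concludes, and two lemmas are proved in the appendix.

\section{Review of quickest change detection with independent increments}
\label{sec:review}

We consider two kinds of models. In \emph{continuous time}, $\TT=[0,\infty)$, $\Delta=0$, and the increments of the observed process are those of one L\'evy process in $\R^d$ up to the change time $t$, and those of another, independent one afterwards. In \emph{discrete time}, $\TT=\{0,1,\dots\}$, $\Delta=1$, and the observations are independent elements of a standard Borel space, with law $P$ up to time $t$ and law $Q$ afterwards. In both cases $P^r$ and $Q^r$ denote the pre- and post-change laws of the data collected in a window of length $r\in\TT$. We write $\Prob_t,\E_t$ when the change occurs at $t$, with $t=\infty$ for no change, and $\|P-Q\|=\sup_E|P(E)-Q(E)|$.

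Detectors may randomize: ${\cal F}_t$ is generated by the data and by an independent noise up to time $t$. The noise is a Brownian motion or a sequence of i.i.d.\ uniform variables, and is unaffected by the change. For a stopping time $T$ with values in $\TT\cup\{\infty\}$, let
\begin{equation}
J(T)=\sup_{t\in\TT}\ \operatorname{ess\,sup}\ \E_t[(T-t)^+\,|\,{\cal F}_t],
\qquad
n(\gamma)=\inf\{J(T):\E_\infty[T]\ge\gamma\}.
\end{equation}
Stopping at a fixed time, and postponing an alarm by $a\in\TT$, show that
\begin{equation}
\label{trivial}
n(\gamma)\le\gamma+\Delta,\qquad n(\gamma+a)\le n(\gamma)+a .
\end{equation}

For $0<s<1$ the Hellinger transform of $(P^r,Q^r)$ is multiplicative and nonincreasing in $r$. Hence
\begin{equation}
\int (dP^r)^s(dQ^r)^{1-s}=e^{-r\Phi(s)}
\end{equation}
for a function $\Phi$, which we call the \emph{exponent} of the model. The R\'enyi divergence of order $1/2$ per unit time is $D=2\Phi(1/2)$. Our only assumption is $0<D<\infty$, which says that $P^1$ and $Q^1$ are neither equal nor mutually singular. Since $\Phi$ is nonnegative and concave,
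\begin{equation}
\label{concave}
sD\le\Phi(s)\le D,\qquad 0<s\le\tfrac12 .
\end{equation}
For a Poisson process whose rate changes from $\lambda_0$ to $\lambda_1$, $D=(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2$.

For a standard Brownian motion that acquires a drift $\mu$, $\Phi(s)=\frac12\mu^2s(1-s)$ and $D=\mu^2/4$. Randomization does not help in this model (see the appendix), and $n(\gamma)=\frac{2}{\mu^2}G(\frac12\gamma\mu^2)$, where $G(y)=e^{-h}+h-1$ and $h\ge0$ solves $e^h-h-1=y$. The main result of \cite{RNT1} is that, when $\mu=\mu(\gamma)$ and $\gamma\to\infty$,
\begin{equation}
\label{RNT}
n(\gamma)\sim
\begin{cases}
\frac{2}{\mu^2}\log(\gamma\mu^2), & \text{if }\gamma\mu^2\to\infty,\\
\frac2\theta G(\frac\theta2)\,\gamma, & \text{if }\gamma\mu^2\to\theta\in(0,\infty),\\
\gamma, & \text{if }\gamma\mu^2\to0 .
\end{cases}
\end{equation}

We need CuSum only in discrete time. Let $X_k\in[-\infty,\infty]$ be the value of $\log(dQ/dP)$ at the $k$th observation and $S_k=X_1+\dots+X_k$. For $h\in\R$ define
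\begin{equation}
Y_0=0,\qquad Y_k=Y_{k-1}^++X_k,\qquad T_h=\inf\{k\ge1:Y_k>h\},
\end{equation}
and put $A(h)=\E_\infty[T_h]$ and $B(h)=\E_0[T_h]$. The recursion is monotone in its starting point, so $J(T_h)=B(h)$. Lorden's inequality
\begin{equation}
\label{Lorden}
A(h)\ge e^h
\end{equation}
holds in every model. Indeed, $R_k=\sum_{j=1}^k e^{X_j+\dots+X_k}$ is at least $e^{Y_k}$, and $R_k-k$ is a $\Prob_\infty$-supermartingale started from zero.

\section{Conditions for covertness}
\label{sec:covert}

From now on both the pre- and the post-change law may depend on $\gamma$ in any way. We omit this dependence from the notation and set
\begin{equation}
\label{xLm}
x=\gamma D,\qquad L=2+\log(1+x),\qquad m=\frac{1}{\Phi(1/L)} .
\end{equation}
By (\ref{concave}), $1/D\le m\le L/D$. We ask (1) which adversaries are covert, and (2) what delay each of them can force.

\begin{proposition}[Sharp bounds on $n(\gamma)$]
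\label{prop:sharp}
In every model and for every $\gamma>0$,
\begin{equation}
\label{sharp}
\frac{\gamma}{(1+\sqrt{\gamma D})^2}\ \le\ n(\gamma)\ \le\ \frac{\log(1+\gamma D)}{D}+\Delta .
\end{equation}
For all $\gamma,D>0$, the lower bound is attained by a Poisson process whose rate changes from $1/\gamma$ to $(\gamma^{-1/2}+D^{1/2})^2$, and the upper bound by a Poisson process whose rate changes from $D$ to $0$.

Consequently, as $\gamma\to\infty$, the adversary is covert if and only if $\gamma D=O(1)$. Moreover, $n(\gamma)\sim\gamma$ if and only if $\gamma D\to0$, and $n(\gamma)=o(\gamma)$ if and only if $\gamma D\to\infty$.
\end{proposition}

The next result locates an individual model between the two extremes.

\begin{proposition}[Order of magnitude]
\label{prop:order}
In every model and for every $\gamma>0$,
\begin{equation}
\label{order}
\tfrac1{11}\min(\gamma,m)\le n(\gamma)\le 3\min(\gamma,m)+2\Delta .
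\end{equation}
If in addition $\gamma\in\TT$ and $\tau=\|P^\gamma-Q^\gamma\|$, then
\begin{equation}
\label{TV}
\tfrac15\gamma\tau-\Delta\le\gamma-n(\gamma)\le4\gamma\tau .
\end{equation}
\end{proposition}

Proposition \ref{prop:sharp} extends the last line of (\ref{RNT}) to all models, and (\ref{TV}) gives its rate of convergence. The other two lines extend as follows.

\begin{proposition}[Asymptotic behavior of $n(\gamma)$]
\label{prop:limit}
Let $\gamma\to\infty$.

(a) If $\gamma\Phi(s)\to\Psi(s)<\infty$ for all $s\in(0,1)$, then $n(\gamma)/\gamma$ has a limit, which depends only on $\Psi$. When $\Psi$ is the exponent of a continuous-time model, the limit is the value of $n(1)$ in that model. In particular, it is $\frac2\theta G(\frac\theta2)$ when $\Psi(s)=\frac12\theta s(1-s)$.

(b) If $\gamma D\to\infty$, $\Delta/m\to0$, and $m\Phi(s/L)\to\varphi(s)$ for all $s>0$, then $1/\varphi$ is the Laplace transform of a measure $\rho$ on $[0,\infty)$, and
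\begin{equation}
\rho([0,1))\le\liminf\frac{n(\gamma)}{m}\le\limsup\frac{n(\gamma)}{m}\le\rho([0,1]).
\end{equation}
In particular, $n(\gamma)\sim m/\Gamma(1+\alpha)$ when $\varphi(s)=s^\alpha$ with $0\le\alpha\le1$.
\end{proposition}

By concavity, the limit $\Psi$ exists along a subsequence whenever $\gamma D$ is bounded, and the limit $\varphi$ exists along a subsequence whenever $\gamma D\to\infty$. For Brownian motion $\varphi(s)=s$ and $m\sim\frac{2}{\mu^2}\log(\gamma\mu^2)$, which is the first line of (\ref{RNT}).

The proofs rest on two lemmas, which are established in the appendix. For a discrete-time detector $T$, a \emph{history} is a value of the first $k$ observations and noise variables. Let $V_k$ (resp.\ $W_k$) be the mean of $(T-k)^+$ when the history is frozen and the later observations have law $Q$ (resp.\ $P$). These functions are defined for every history, including those that cannot occur before the change.

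\begin{lemma}[Reductions]
\label{lem:reduce}
(a) In discrete time, for all $\gamma>0$ and $\eps\in(0,1)$ there are a bounded stopping time $T\ge1$ and a number $\Lambda\ge(1-\eps)\gamma$ such that $W_0\ge(1-\eps)\Lambda$ and, for every $k$ and every history,
\[
V_k\le\nu:=n(\gamma)+\eps,\qquad W_k\le\Lambda .
\]

(b) For $0<\delta\in\TT$, call the discrete-time model $(P^\delta,Q^\delta)$ the \emph{sampled model}, and let $n_\delta(\gamma)$ be $\delta$ times its optimal delay at level $\gamma/\delta$. Then $|n(\gamma)-n_\delta(\gamma)|\le\delta$.

(c) Let $(P,Q)$ and $(P',Q')$ be discrete-time models with optimal delays $n$ and $n'$. Suppose that a Markov kernel ${\cal K}$ satisfies $\|P'{\cal K}-P\|\le\eta$ and $\|Q'{\cal K}-Q\|\le\eta$, and that $\eta\, n(\gamma)<1$. Then
\[
n'(\gamma')\le\frac{n(\gamma)}{1-\eta\, n(\gamma)}\qquad\text{for all }0<\gamma'<\frac{\gamma}{1+\eta\gamma}.
\]
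\end{lemma}

Call a discrete-time model \emph{smooth} if, under both $P$ and $Q$, the restriction to $\R$ of the law of $X_1$ has a bounded, continuous and positive density. Atoms at $\pm\infty$ are allowed.

\begin{lemma}[Slope of the CuSum curve]
\label{lem:slope}
In a smooth model let $C(h)=1/\E_0[e^{-Y_{T_h}}]$. The functions $A$ and $B$ are continuous on $\R$, and $B(h)\to1$ as $h\to-\infty$. For $h\ne0$ they have continuous positive derivatives, and
\begin{equation}
\label{slope}
A'(h)=e^{-h}\,C(h)^2\,B'(h).
\end{equation}
Moreover, for every $h$,
\begin{equation}
\label{push}
C(h)=1+\E_\infty\Big[\sum_{1\le k<T_h}(1-e^{Y_k})^+\Big].
\end{equation}
\end{lemma}

\medskip
\noindent{\em Proof of Proposition \ref{prop:sharp}:}

\emph{Lower bound.} We show that for all $s\in(0,1)$ and $\kappa>0$,
\begin{equation}
\label{master}
n(\gamma)\ge\frac{(1-s)\left[1-(1+\kappa\gamma)^{-s/(1-s)}\right]}{\Phi(s)+s\kappa}.
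\end{equation}
The choice $s=\frac12$, $\kappa=\sqrt{D/\gamma}$ gives the lower bound in (\ref{sharp}). It suffices to prove (\ref{master}) in discrete time. Indeed, applied to the sampled model with $\delta\kappa$ in place of $\kappa$, it gives the same bound for $n_\delta(\gamma)$, and we can let $\delta\to0$ by Lemma \ref{lem:reduce}(b).

Let $\lambda=(\Phi(s)+s\kappa)/(1-s)$. If $\lambda n(\gamma)\ge1$ there is nothing to prove. Otherwise take $T$ from Lemma \ref{lem:reduce}(a), with $\eps$ so small that $\lambda\nu<1$. Conditioning on the history at time $\lfloor t\rfloor$ gives, for every real $t\ge0$,
\[
\int_t^\infty\Prob_0(T>r)\,dr\le\nu\,\Prob_0(T>t),\qquad
\int_t^\infty\Prob_\infty(T>r)\,dr\le\Lambda\,\Prob_\infty(T>t).
\]
Put $M_0=\int_0^\infty e^{\lambda t}\Prob_0(T>t)dt$ and $M_\infty=\int_0^\infty e^{-\kappa t}\Prob_\infty(T>t)dt$, both finite. Integrating the two inequalities against $\lambda e^{\lambda t}dt$ and $\kappa e^{-\kappa t}dt$, respectively, yields $M_0-V_0\le\lambda\nu M_0$ and $W_0-M_\infty\le\kappa\Lambda M_\infty$. Therefore
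\begin{equation}
\label{transforms}
\E_0[e^{\lambda T}]=1+\lambda M_0\le\frac1{1-\lambda\nu},\qquad
\E_\infty[e^{-\kappa T}]=1-\kappa M_\infty\le1-(1-\eps)^2\frac{\kappa\gamma}{1+\kappa\gamma}.
\end{equation}
Now $e^{\Phi(s)}(dP)^s(dQ)^{1-s}$ is a probability measure, $T$ is bounded, and $\Phi(s)=(1-s)\lambda-s\kappa$. With the noise included in the integrals, H\"older's inequality gives
\[
1=\sum_k\int_{\{T=k\}}(e^{-\kappa k}dP^k)^s(e^{\lambda k}dQ^k)^{1-s}
\le\E_\infty[e^{-\kappa T}]^s\;\E_0[e^{\lambda T}]^{1-s}.
\]
Inserting (\ref{transforms}) and letting $\eps\to0$, we get $(1-\lambda n(\gamma))^{1-s}\le(1+\kappa\gamma)^{-s}$, which is (\ref{master}).

\emph{Upper bound.} Consider first a smooth model and write $T=T_h$. The function $g(z)=2(1-e^{-z/2})$ is increasing and satisfies $g(z)\le z$. Since $\E_0[e^{-X_1/2}]=e^{-D/2}$, the variables $\xi_k=D+g(X_k-D)$ are integrable with mean $D$ under $\Prob_0$. We use $\xi_k\le X_k$ for $k<T$, together with $\xi_T\le D+g(X_T)$ and $S_{T-1}\le Y_{T-1}^+$. Wald's identity gives
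\[
D\,B(h)\le D+\E_0\big[Y_{T-1}^++g(Y_T-Y_{T-1}^+)\big]\le D+h^++\E_0[g(Y_T-h^+)].
\]
For $h<0$ the second inequality is an equality, because $Y_{T-1}^+=0$. For $h\ge0$ it holds because $Y_{T-1}^+\le h<Y_T$ and $y\mapsto y+g(Y_T-y)$ is nondecreasing for $y\le Y_T$. Using $1-w\le-\log w$, and then $e^{-Y_T/2}\ge e^{h/2}e^{-Y_T}$, we obtain
\[
D\,(B(h)-1)\le-2\log\E_0[e^{-Y_T/2}]\le2\log C(h)-h .
\]
By (\ref{slope}), this means that $A'\ge e^{D(B-1)}B'$. Integration from $-\infty$ to $h$ gives $A(h)\ge(e^{D(B(h)-1)}-1)/D$. If $\gamma>A(-\infty)$, then by (\ref{Lorden}) and continuity there is an $h$ with $A(h)=\gamma$, so that
\begin{equation}
\label{upper-discrete}
n(\gamma)\le F(\gamma):=1+\frac{\log(1+\gamma D)}{D}.
\end{equation}
If $\gamma\le A(-\infty)$, every $T_h$ is admissible and $n(\gamma)\le B(-\infty)=1$, so (\ref{upper-discrete}) holds again.

For a general discrete-time model, append to each observation an independent Gaussian variable of variance one, whose mean changes from $0$ to $\sigma>0$. The enlarged model is smooth. Its divergence exceeds $D$, and $F$ decreases in $D$, so it satisfies (\ref{upper-discrete}) with the original $D$. The kernel that appends a standard Gaussian variable maps the original model to within $\eta=\sigma$ of the enlarged one. By Lemma \ref{lem:reduce}(c), for $\gamma_1>\gamma$ and small $\sigma$,
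\begin{equation}
\label{unsmooth}
n(\gamma)\le\frac{F(\gamma_1)}{1-\sigma F(\gamma_1)} .
\end{equation}
Letting $\sigma\to0$ and then $\gamma_1\downarrow\gamma$ proves (\ref{upper-discrete}) in general. In continuous time it gives $n_\delta(\gamma)\le\delta+\log(1+\gamma D)/D$, and we let $\delta\to0$.

\emph{Equality.} Both Poisson models have divergence $D$. In the first, stopping at the first event has AT2FA $\gamma$ and ADD $(\gamma^{-1/2}+D^{1/2})^{-2}$, which is the lower bound.

For the second, take $T$ from Lemma \ref{lem:reduce}(a) in the sampled model at level $\gamma/\delta$, so that $\nu=n_\delta(\gamma)/\delta+\eps$. Let $T^\circ$ be the value of $T$ when no event occurs. It is a function of the noise, with mean $V_0\le\nu$. Let $H$ be the index of the first block containing an event, so that $\Prob_\infty(H>k)=w^k$ with $w=e^{-\delta D}$. By Jensen's inequality, $\pi:=\Prob_\infty(H>T^\circ)=\E[w^{T^\circ}]\ge w^\nu$. Since $T=T^\circ$ on $\{H>T^\circ\}$,
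\[
(1-\eps)\Lambda\le W_0\le\E_\infty[\min(T^\circ,H)]+(1-\pi)\Lambda=\frac{1-\pi}{1-w}+(1-\pi)\Lambda .
\]
Thus $(w^\nu-\eps)\Lambda\le(1-w^\nu)/(1-w)$. Letting $\eps\to0$ gives $\gamma\le\delta(e^{Dn_\delta(\gamma)}-1)/(1-e^{-\delta D})$. Letting $\delta\to0$ gives $n(\gamma)\ge\log(1+\gamma D)/D$.

The final assertions hold because $(1+\sqrt x)^{-2}$ and $x^{-1}\log(1+x)$ both decrease strictly from $1$ to $0$ on $(0,\infty)$.
\done

\noindent{\em Proof of Proposition \ref{prop:order}:}

\emph{Lower bound in (\ref{order}).} In (\ref{master}) take $s=1/L\le\frac12$ and $1+\kappa\gamma=\sqrt{e(1+x)}=e^{(L-1)/2}$. The numerator is at least $\frac12(1-e^{-1/2})>0.1967$. Since $\kappa\gamma\le\sqrt e\,(1+x/2)-1\le0.65+0.83x$ and $sD\le1/m$, the denominator is at most $1.83/m+0.325/\gamma\le2.155/\min(\gamma,m)$. Finally, $0.1967/2.155>1/11$.

\emph{Upper bound in (\ref{order}).} Work in the sampled model and define
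\[
U(b)=\delta\sum_{k\ge0}\Prob_0(S_k\le b).
\]
For $h\ge0$, $T_h>k$ implies $S_k\le h$. Hence (\ref{Lorden}) and Lemma \ref{lem:reduce}(b) give
\begin{equation}
\label{nU}
n(\gamma)\le\delta+U(h)\qquad\text{if }h\ge0\text{ and }\delta e^h\ge\gamma .
\end{equation}
Markov's inequality applied to $e^{-S_k/L}$ gives
\begin{equation}
\label{Chernoff}
\Prob_0(S_k\le L)\le e^{1-k\delta/m},
\end{equation}
so $U(L)\le\delta+\int_0^\infty\min(1,e^{1-t/m})dt=\delta+2m$. Take $h=L$, and let $\delta$ be the least element of $\TT$ that is at least $\gamma e^{-L}$. Then $\delta\le e^{-2}/D+\Delta\le e^{-2}m+\Delta$, so $n(\gamma)\le3m+2\Delta$. Combine this with (\ref{trivial}).

It suffices to prove (\ref{TV}) in discrete time, since in continuous time we can sample with $\delta=\gamma/k$ and let $k\to\infty$. Fix an integer $t\ge1$ and put $\tau=\|P^t-Q^t\|$.

\emph{Upper bound in (\ref{TV}).} Let $\gamma=t$. We may assume $n(\gamma)<\gamma$ and $\tau<\frac14$. Take $T$ from Lemma \ref{lem:reduce}(a) with $\nu\le t$. On $\{T>jt\}$, $V_{jt}$ is the mean of $\min(T-jt,t)+V_{(j+1)t}$ when the next $t$ observations have law $Q^t$. This variable lies in $[0,2t]$, so replacing $Q^t$ by $P^t$ changes its mean by at most $2t\tau$. Taking $\E_\infty$ and summing over $j\ge0$,
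\[
\nu\ge V_0\ge W_0-2t\tau\,\E_\infty\big[\lceil T/t\rceil\big]\ge(1-2\tau)W_0-2t\tau .
\]
Since $W_0\ge(1-\eps)^2\gamma$, letting $\eps\to0$ gives $n(\gamma)\ge(1-4\tau)\gamma$.

\emph{Lower bound in (\ref{TV}).} Consider first a smooth model. We have $C\ge e^h$ by definition and $C\ge1$ by (\ref{push}), so $Ce^{-h}-1\ge(1-e^h)^+$. Therefore
\[
\Pi:=\E_\infty\Big[\sum_{k=1}^{T_h}(1-e^{Y_k})^+\Big]\le(C-1)+(Ce^{-h}-1)\le e^{-h}C^2-1 .
\]
Let $\tilde Y$ be the CuSum statistic restarted from zero after each alarm. Resetting raises the statistic by at most $\tilde Y_k^-$ at step $k$ and leaves it nonnegative. Hence $S_t^-\le\sum_{k\le t}\tilde Y_k^-$, and subadditivity of $y\mapsto1-e^{-y}$ gives
\[
\tau=\E_\infty[(1-e^{S_t})^+]\le\E_\infty\Big[\sum_{k=1}^t(1-e^{\tilde Y_k})^+\Big].
\]
By monotonicity, the first alarm at or after time $t$ occurs on average no later than $t+A$. By Wald's identity, the mean number of runs up to that alarm is at most $1+t/A$, and so $\tau\le(1+t/A)\Pi$. In view of (\ref{slope}), $A'/B'\ge1+\tau A/(A+t)$. Integrating as in the derivation of (\ref{upper-discrete}) yields, for every $\gamma>0$,
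\begin{equation}
\label{TVint}
n(\gamma)\le1+\int_0^\gamma\Big(1-\frac{\tau a}{t+a+\tau a}\Big)da .
\end{equation}
Appending a Gaussian coordinate cannot decrease $\tau$, so the argument at (\ref{unsmooth}) extends (\ref{TVint}) to all discrete-time models. For $\gamma=t$ we obtain $\gamma-n(\gamma)+1\ge\gamma\tau\int_0^1\frac{y\,dy}{1+2y}=\gamma\tau(\frac12-\frac14\log3)\ge\frac15\gamma\tau$.
\done

\noindent{\em Proof of Proposition \ref{prop:limit}:}

(a) We use the following facts on experiments with two hypotheses \cite[Ch.~2]{LCY}, \cite[Ch.~7]{Torgersen}. Up to equivalence they form a compact metric space for Le Cam's distance, and convergence in this distance is equivalent to pointwise convergence of the Hellinger transforms. Thus, if the transforms of two sequences of experiments on standard Borel spaces have a common pointwise limit, there are kernels as in Lemma \ref{lem:reduce}(c) with $\eta\to0$.

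Take two sequences of models and levels, written without and with a prime. Suppose that $\gamma\Phi\to\Psi$ and $\Delta/\gamma\to0$ along both. Fix an integer $K\ge1$. Let $\delta$ be the least element of $\TT$ that is at least $\gamma/K$, and define $\delta'$ likewise. Then $\gamma/\delta\to K$, $\gamma'/\delta'\to K$, and the Hellinger transforms of both sampled models tend to $e^{-\Psi/K}$. Denote the optimal delays of the sampled models by $\hat n$ and $\hat n'$. By Lemma \ref{lem:reduce}(c) and (\ref{trivial}),
\[
\hat n'(\gamma'/\delta')\le\hat n(K+1)+o(1)\le\hat n(\gamma/\delta)+2+o(1).
\]
Lemma \ref{lem:reduce}(b) now gives $n'(\gamma')/\delta'\le n(\gamma)/\delta+4+o(1)$, that is,
\[
\limsup\Big(\frac{n'(\gamma')}{\gamma'}-\frac{n(\gamma)}{\gamma}\Big)\le\frac4K .
\]
Since $K$ is arbitrary and the sequences can be exchanged, the difference tends to zero. Applied to two subsequences of one family, this shows that the limit exists. Applied to two families, it shows that the limit depends only on $\Psi$. To identify it, let the second sequence be constant, equal to a continuous-time model with exponent $\Psi$ at level $\gamma'=1$.

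(b) The function $\varphi$ is nonnegative and concave on $(0,\infty)$ with $\varphi(1)=1$. It is therefore finite, positive and nondecreasing. Sample with the least $\delta\in\TT$ that is at least $m/L$, so that $\delta/m\to0$. Let $\rho_\gamma$ be the measure on $\R$ with distribution function $b\mapsto U(Lb)/m$. For every $s>0$,
\[
\int e^{-sb}\rho_\gamma(db)=\frac{\delta/m}{1-e^{-\delta\Phi(s/L)}}\to\frac1{\varphi(s)} .
\]
For $s'\ge\max(1,s)$, convexity gives $\int_{b<0}(e^{-sb}-1)\rho_\gamma(db)\le\frac{s}{s'}\int e^{-s'b}\rho_\gamma(db)$, and the right side has limit at most $s/s'$. As $s'$ is arbitrary, moving the mass of $(-\infty,0)$ to the origin does not alter the limit of the transforms. The continuity theorem for Laplace transforms of measures on $[0,\infty)$ \cite[Sec.~XIII.1, Thm.~2a]{Feller} then shows that $1/\varphi$ is the transform of a measure $\rho$, and that $U(Lb)/m\to\rho([0,b])$ at every $b>0$ that is not an atom of $\rho$.

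Let $b>1$ be such a point. Since $\gamma/\delta\le xL\le Le^L$, we can use (\ref{nU}) with $h=Lb$ for large $\gamma$. Hence $\limsup n(\gamma)/m\le\rho([0,b])$, and we let $b\downarrow1$.

Now let $b<1$ be such a point. Fix $M>0$ and set $K=\lceil Mm/\delta\rceil$ and $\beta=K\delta/\gamma$. Note that $\beta\to0$, because $m/\gamma\le L/x$. Let $T$ be a detector for the sampled model with $\E_\infty[T]\ge\gamma/\delta$. There is a $j\ge0$ such that $\Prob_\infty(T>jK)>0$ and
\[
\Prob_\infty(T\le jK+K\,|\,T>jK)\le\beta ,
\]
since otherwise $\E_\infty[T]<K\sum_{j\ge0}(1-\beta)^j=\gamma/\delta$. For $0\le k<K$, change measure on the event that the log-likelihood ratio of the $k$ blocks following $jK$ is at most $Lb$. This gives
\[
\Prob_{jK}(T>jK+k\,|\,T>jK)\ge\Prob_0(S_k\le Lb)-e^{Lb}\beta .
\]
The left sides sum over $k$ to at most $J(T)$. Using (\ref{Chernoff}) for the terms $k\ge K$ of $U(Lb)$, we find
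\[
\frac{n_\delta(\gamma)}{m}\ge\frac{U(Lb)}{m}-\frac\delta m\sum_{k\ge K}e^{1-k\delta/m}-\Big(\frac{K\delta}{m}\Big)^2\frac{Le^{Lb}}{x}.
\]
The last term vanishes because $e^L=e^2(1+x)$ and $b<1$. By Lemma \ref{lem:reduce}(b), $\liminf n(\gamma)/m\ge\rho([0,b])-e^{1-M}$. Let $M\to\infty$ and $b\uparrow1$. Finally, if $\varphi(s)=s^\alpha$ then $\rho([0,b])=b^\alpha/\Gamma(1+\alpha)$ for $b>0$.
\done

\begin{remark}[The range of $n(\gamma)$]
In continuous time every value between the two bounds in (\ref{sharp}) occurs. Observe independent copies of the two extremal Poisson models, with their rates multiplied by $w$ and $1-w$, respectively. The divergence equals $D$ for all $w\in[0,1]$, and the exponent is affine in $w$. The proof of Proposition \ref{prop:limit}(a) needs only $\Delta/\gamma\to0$, so it shows that $n(\gamma)$ is continuous in $w$ for fixed $\gamma$.
\end{remark}

\begin{remark}[When the Brownian formula remains valid]
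In discrete time let $X=\log(dQ/dP)$. Suppose that $D\to0$ and that, for every $\eps>0$,
\[
\int_{|X|>\eps}\big(1+\min(X^+,L)\big)\big(\sqrt{dQ}-\sqrt{dP}\big)^2=o(D).
\]
Then (\ref{RNT}) holds with $\mu^2=4D$. To see this, write
\[
1-e^{-\Phi(s)}=\int k_s(X)\big(\sqrt{dQ}-\sqrt{dP}\big)^2,\qquad
k_s(z)=\frac{1-e^{-sz}-s(1-e^{-z})}{(1-e^{-z/2})^2},
\]
with $k_s$ extended by continuity to $0$ and $\pm\infty$. The integrating measure has mass $2(1-e^{-D/2})\sim D$. For $|z|\le\eps$, the mean value theorem places $k_s(z)/(2s(1-s))$ in $[e^{-2\eps},e^{2\eps}]$. For $|z|>\eps$, we have $0\le k_s(z)\le s(1+\min(z^+,1/s))/(1-e^{-\eps/2})^2$. Hence $\Phi(s)\sim2Ds(1-s)$, both for fixed $s$ and for $s=c/L$ with $c$ fixed and $L\to\infty$. The claim follows from Propositions \ref{prop:sharp} and \ref{prop:limit}.
\end{remark}

\begin{remark}[Role of the Kullback--Leibler divergence]
For a fixed model with finite Kullback--Leibler divergence $I$ of $Q^1$ from $P^1$, we have $\Phi(s)\sim Is$ as $s\to0$, and Proposition \ref{prop:limit}(b) gives Lorden's formula $n(\gamma)\sim\log(\gamma)/I$. In general, these divergences do not decide covertness. If $P$ is uniform on $[0,1]$ and $Q$ is uniform on $[\vartheta,1+\vartheta]$, both are infinite for every $\vartheta\in(0,1)$. Here $D=-2\log(1-\vartheta)$, so the adversary is covert exactly when $\vartheta=O(1/\gamma)$.
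\end{remark}

\subsection{Numerical results}

Table \ref{tab} compares $n(\gamma)/\gamma$ in the Brownian model, where it equals $G(2x)/(2x)$, with the two extremes of Proposition \ref{prop:sharp}. For the same divergence, the Brownian adversary is neither the easiest nor the hardest to detect. As $x\to\infty$, the largest possible delay is asymptotically twice the Brownian one, while the smallest loses the logarithmic factor.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|}\hline
$x=\gamma D$ & $0.01$ & $0.1$ & $1$ & $10$ & $100$\\ \hline
Minimum over all models & 0.826 & 0.577 & 0.250 & 0.058 & 0.008\\ \hline
Brownian motion & 0.879 & 0.683 & 0.364 & 0.111 & 0.022\\ \hline
Maximum over all models & 0.995 & 0.953 & 0.693 & 0.240 & 0.046\\ \hline
\end{tabular}
\caption{The ratio $n(\gamma)/\gamma$ in continuous time.}
\label{tab}
\end{table}

As an example with jumps, let an adversary add events at rate $\gamma^{-b}$ to a Poisson stream of rate $\gamma^{-a}$, where $a,b\ge0$. Then $D=\Theta(\gamma^{\min(a,b)-2b})$, so the adversary is covert if and only if
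\[
b\ge\min\Big(\frac{1+a}{2},\,1\Big).
\]
The critical exponent $\frac12$ found in \cite{RNT1} reappears at $a=0$. It moves up to $1$ as the legitimate traffic becomes sparse.

In \cite{RNT1} the damage is $\mu\,n(\gamma)$, which equals $2\sqrt D\,n(\gamma)$. The latter expression makes sense in every model. In continuous time (\ref{sharp}) gives
\[
\frac{2\sqrt x}{(1+\sqrt x)^2}\le\frac{2\sqrt D\,n(\gamma)}{\sqrt\gamma}\le\frac{2\log(1+x)}{\sqrt x}.
\]
The damage is thus $\Theta(\sqrt\gamma)$ if and only if $D=\Theta(1/\gamma)$. Its maximum over all continuous-time models is exactly $c\sqrt\gamma$, with $c=\max_{x>0}2\log(1+x)/\sqrt x\approx1.609$. It is reached by silencing a Poisson stream of rate approximately $3.92/\gamma$.

\section{Conclusion}
\label{sec:conclusion}

For L\'evy processes and i.i.d.\ sequences, covertness is decided by the single number $\gamma D$. We found the exact range of the optimal delay for each value of this number in continuous time, its order of magnitude in every model, and limit theorems extending those known for Brownian motion. We have not optimized the constants in Proposition \ref{prop:order}. When the measure $\rho$ has an atom at $1$, Proposition \ref{prop:limit}(b) only brackets the limiting constant.

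\appendix

\noindent{\it Proof of Lemma \ref{lem:reduce}:}
Let $T$ be a discrete-time detector with $J(T)<\infty$. For each $k$, $V_k\le J(T)$ holds $\Prob_\infty$-almost surely. Modify $T$ by also stopping at the first $k$ with $V_k>J(T)$. This leaves $\E_\infty[T]$ unchanged and can only decrease $T$. For the modified detector, $V_k$ is bounded by the original $J(T)$ at \emph{every} history.

(a) Start from a detector with $\E_\infty[T]\ge\gamma$ and $J(T)\le\nu$, and modify it as above. Truncate it at a constant large enough to keep $\E_\infty[T]\ge(1-\eps)\gamma$. Let $\Lambda$ be the supremum of $W_k$ over all $k$ and all histories. It is finite and at least $(1-\eps)\gamma$. Choose $k$ and a history with $W_k\ge(1-\eps)\Lambda$; the detector has not stopped on this history. Feed it this fixed history followed by the actual data, and subtract $k$ from its alarm time. The resulting stopping time has all the required properties.

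(b) If $T$ is admissible in the original model, then $\lceil T/\delta\rceil$ is admissible in the sampled one, with delay at most $J(T)/\delta+1$. Conversely, let $T$ be admissible in the sampled model, and modify it as above. For a change at $t$, put $k=\lceil t/\delta\rceil$. Then $(\delta T-t)^+\le\delta+\delta(T-k)^+$, and the blocks after the $k$th have law $Q^\delta$ and are independent of the past. Hence $J(\delta T)\le\delta+\delta J(T)$.

Neither conversion uses the noise unless $T$ does, so (b) also holds for nonrandomized detectors. In the Brownian model, the bridge of each block is independent of its total increment, and has the same nonatomic law under $P^\delta$ and $Q^\delta$. It can therefore be split measurably into a new bridge and an independent copy of the noise. Thus randomization does not affect $n_\delta$ in that model, and by letting $\delta\to0$ it does not affect $n$, as claimed in Section \ref{sec:review}.

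(c) Take $T$ from (a) with $\eta\nu<1$, and run it on the outputs of ${\cal K}$. On $\{T>k\}$, $V_k-1$ is the mean of $V_{k+1}\in[0,\nu]$ when the next input has law $Q$. When that law is $Q'{\cal K}$, the mean of $V_{k+1}-V_k$ is therefore at most $-(1-\eta\nu)$. Since $T$ is bounded and $V_T=0$, the mean residual delay from any history is at most $\nu/(1-\eta\nu)$. Similarly, with inputs of law $P'{\cal K}$, the mean of $W_{k+1}-W_k$ on $\{T>k\}$ is at least $-(1+\eta\Lambda)$. The AT2FA is thus at least $W_0/(1+\eta\Lambda)\ge(1-\eps)^2\gamma/(1+\eta\gamma)$. Let $\eps\to0$.
\done

\noindent{\it Proof of Lemma \ref{lem:slope}:}
Work under either $\Prob_\infty$ or $\Prob_0$, and let $f$ be the density of $X_1$ on $\R$. For $0\le y\le h$ let $N_{h,y}=\inf\{k\ge1:y+S_k\notin(0,h]\}$ and $N=N_{h,0}$. Define
\[
u(h,y)=\E[N_{h,y}],\qquad p(h,y)=\Prob(y+S_{N_{h,y}}>h),\qquad r(h,z)=\E\Big[\sum_{0\le k<N}f(z-S_k)\Big].
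\]
For $z>h$, $r(h,z)$ is the density of $S_N$ at $z$. Since $f>0$, the exit times have geometric tails, locally uniformly in $h$. Since $S_k$ has no atom in $\R$ for $k\ge1$, dominated convergence shows that the three functions are jointly continuous. Abbreviate
\[
u(h)=u(h,0),\quad p(h)=p(h,0),\quad v(h)=u(h,h),\quad q(h)=1-p(h,h),\quad r(h)=r(h,h)>0 .
\]
Raising the barrier from $h$ to $h+\eps$ affects only the paths with $S_N\in(h,h+\eps]$. By the Markov property at $N$,
\begin{align*}
u(h+\eps)-u(h)&=\int_h^{h+\eps}r(h,z)\,u(h+\eps,z)\,dz,\\
p(h)-p(h+\eps)&=\int_h^{h+\eps}r(h,z)\,\big(1-p(h+\eps,z)\big)\,dz .
\end{align*}
So $u$ and $p$ have continuous right derivatives, and are therefore continuously differentiable, with
\[
u'=rv,\qquad p'=-rq .
\]
The reflection $y\mapsto h-y$ shows that replacing the walk $S$ by $-S$ exchanges $(u,p)$ and $(v,q)$. If $\tilde r$ is the function $r$ of that walk, the same argument gives
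\[
v'=\tilde ru,\qquad q'=-\tilde rp .
\]
It follows that $(uq+vp)'=0$. At $h=0$ we have $u=v=1$ and $p+q=1$, so $uq+vp=1$ for all $h\ge0$.

CuSum runs independent copies of the walk stopped at $N$ until one of them exits above $h$. Hence $\E[T_h]=u/p$, and
\begin{equation}
\label{derivative}
\frac{d}{dh}\E[T_h]=\frac{r\,(vp+uq)}{p^2}=\frac{r}{p^2}.
\end{equation}
For $h<0$ put $N=1$, $p(h)=\Prob(X_1>h)$ and $r(h)=f(h)$. Then $\E[T_h]=1/p$, so (\ref{derivative}) holds again, and the two expressions for $\E[T_h]$ agree at $h=0$. Since $X_1>-\infty$ almost surely under $\Prob_0$, we have $B(-\infty)=1$.

We now mark the underlying law by a subscript. A change of measure at time $N$, together with continuity of the densities, gives
\[
r_0(h)=e^hr_\infty(h),\qquad p_\infty(h)=\E_0[e^{-S_N};S_N>h].
\]
The law of $Y_{T_h}$ is that of $S_N$ given $S_N>h$, so $C=p_0/p_\infty$. Dividing the two versions of (\ref{derivative}) yields $A'/B'=e^{-h}(p_0/p_\infty)^2$, which is (\ref{slope}).

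The same change of measure gives $1-p_0=\E_\infty[e^{S_N};S_N\le h]$, and hence $p_0-p_\infty=\E_\infty[1-e^{S_N};S_N\le h]$. On this event $S_N\le0$. The nonzero terms of the sum in (\ref{push}) come from the endpoints of the copies that do not exit above $h$, and the mean total number of copies is $1/p_\infty$. By Wald's identity the sum has mean $(p_0-p_\infty)/p_\infty=C-1$.
\done

\end{document}
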